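# THE COX MODEL WITH A STATIONARY COVARIATE MISSING BETWEEN VISITS

Claude

*Autonomous unpublished manuscript*

When a time-dependent covariate is measured only at fixed visits, its value at failure is missing. We ask what can be estimated in the Cox model if the covariate process is only assumed to be bounded and strictly stationary. Let the covariate be scalar and nondegenerate, its coefficient nonzero, and censoring independent of both survival and the covariate. We show that the coefficient is root-$n$ estimable, even from a single measurement at entry, if the baseline hazard is constant on a known initial interval.

For baseline hazards of bounded variation that are bounded away from zero, and censoring at the end of the study only, we determine all square-integrable estimating functions that stationarity makes unbiased. Under a positivity condition on the measurements, void for a single visit, this has two consequences. If the baseline hazard is constant between visits, an explicit estimator is efficient. If it is constant on no initial interval, locally uniform root-$n$ estimation is impossible, even when it is known. Finally, for an unspecified bounded baseline hazard, bounded below near the origin, and paths of uniformly bounded variation, the minimax rate is $n^{-1/3}$.

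**1. Introduction.** In the regression model of Cox [6], a failure time $T$ is linked to a covariate process $Z$ through the hazard

$$\lambda(t;Z)=\lambda(t)\exp[\beta Z(t)].\tag{1.1}$$

The partial likelihood for $\beta$ involves the covariate at the failure times, whereas most studies record it only at scheduled visits. Carrying the last value forward is in general biased (Prentice [13], Andersen and Liestøl [1], Jiang, Cook and Zeng [11]).

One remedy is to model $Z$. Dupuy, Grama and Mesbah [8] leave $\lambda$ unspecified, postulate a parametric density for the recorded values and the missing one, and develop root-$n$ theory for the maximum likelihood estimator. Random effects models are treated in [15, 16] and multistate models in [11]. Aue, Hörmann and Ofner [2] estimate a Gauss–Markov process when drop-out depends on recorded values. A second remedy, due to Cao, Churpek, Zeng and Fine [3] and Cao and Fine [4], needs no trajectory model. It gives kernel weights to measurements taken close to a failure, and converges more slowly than $n^{-1/2}$.

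We keep the sampling scheme of [8] and replace its parametric density by a symmetry: $Z$ is strictly stationary. No Markov, Gaussian or mixing property is imposed. Does this symmetry say anything about a value that is never observed?

It does. If $\lambda$ is constant, then

$$-\frac{d}{dt}\ln P(T>t)=\lambda E[e^{\beta Z(0)}\mid T>t].\tag{1.2}$$

Thus, on average over the survivors, the *first* value carried forward gives exactly the right risk, however long ago it was measured. For a binary covariate, the marginal hazard is an affine function of the proportion of survivors who were exposed at entry, and the ratio of slope to intercept is $e^\beta-1$.

Identity (1.2) is a form of the Palm–Khinchin equation ([7], Section 3.4). The use of stationarity to generate moment conditions appears, for Markov processes, in Hansen and Scheinkman [10]. To our knowledge, (1.2) has not been used to estimate $\beta$, and no root-$n$ estimator was available for fixed visits and a stationary covariate of unspecified law. We construct one (Theorem 1).

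Our main result shows that (1.2) and its analogues at later visits are the only unbiased estimating equations that stationarity provides (Theorem 2). Its proof starts from periodic test laws, an idea borrowed from Livšic's theorem on coboundaries [12]. This yields the efficiency bound, and an exact criterion for root-$n$ estimation when $\lambda$ is known (Theorem 3 and Corollary 1). We also show that, for unspecified $\lambda$ and paths of bounded variation, stationarity does not improve on the rate $n^{-1/3}$ of a kernel method (Theorem 4).

Section 2 states the conditions and constructs the estimating functions. Section 3 defines the estimators, and Section 4 contains the theorems. The three propositions are proved in the Appendix.

**2. The statistical model and construction of the estimating functions.** Visits take place at fixed times $0=t_0<\cdots<t_K$, and the study ends at $\tau=t_{K+1}>t_K$. The case $K=0$ is allowed. Let $C$ be a censoring time, and put $Z_j=Z(t_j)$, $X=\min(T,C)$ and $\Delta=\mathbb 1_{\{T\le C\}}$. We observe $n$ independent copies of

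$$\mathbf Y=(X,\Delta,(Z_j:t_j<X)).$$

Write $N(t)=\Delta\mathbb 1_{\{X\le t\}}$ and $R(t)=\mathbb 1_{\{X>t\}}$. Let $Q$ be the law of $Z$ and $P_{\beta,\lambda,Q}$ that of $\mathbf Y$. The true values are $\beta_0,\lambda_0,Q_0$ and $P_0$. Distances between laws are in total variation.

Conditions C1–C3 are in force throughout. The others are invoked where needed.

C1. $C$ takes values in $(0,\tau]$, is independent of $(T,Z)$, and satisfies $P(C=\tau)>0$.

C2. Given the whole path of $Z$, the hazard of $T$ on $[0,\tau)$ is (1.1).

C3. $(Z(t))_{t\in\mathbb R}$ is strictly stationary, with right-continuous paths in $[0,1]$.

C4. $\lambda_0$ is right-continuous, of bounded variation and bounded away from zero on $[0,\tau)$.

C5. $\beta_0\ne0$, and the law $\nu$ of $Z_0$ under $Q_0$ is not a point mass.

C6. Under $Q_0$, $(Z_0,\ldots,Z_K)$ has a density with respect to $\nu^{K+1}$ that is bounded away from zero.

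C7. The baseline hazard is constant on each $[t_j,t_{j+1})$, with value $\kappa_0+\cdots+\kappa_j$. The true value $\theta_0$ of $\theta=(\beta,\kappa_0,\ldots,\kappa_K)$ is interior to a known compact rectangle $\Theta$.

Condition C1 is stronger than the censoring condition in [8]. The law of $C$ is held fixed, and no estimator uses it.

Condition C3 concerns the covariate before selection by survival. Among survivors the covariate is usually not stationary. Any compact range can be rescaled to $[0,1]$.

Condition C6 is void if $K=0$. It holds, for example, for irreducible Markov chains with finitely many states.

Condition C7 is the piecewise exponential model [9], with cut points at the visits. Under it we write $P_{\theta,Q}$. If $\lambda_0$ is only known to be constant on $[0,s)$, censoring all subjects at $\min(s,t_1)$ brings us back to C7 with $K=0$.

We set $\lambda(0-)=0$, so that the measure $d\lambda$ has the atom $\lambda(0)$ at zero.

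PROPOSITION 1. *If $\lambda$ is right-continuous and of bounded variation, then for every $t<\tau$,*

$$E[R(t)\lambda(t)e^{\beta Z(t)}]=E\left[R(t)\int_{[0,t]}e^{\beta Z(u)}\,d\lambda(u)\right].\tag{2.1}$$

The left side is the density of $t\mapsto EN(t)$. The right side involves only recorded values as long as $d\lambda$ is carried by the visits. Accordingly, let $\sigma(\lambda)$ be the largest $s\in[0,\tau]$ such that $\lambda$ is constant on every $[t_j,t_{j+1})\cap[0,s)$. Thus $\sigma(\lambda)>0$ exactly when $\lambda$ is constant on an initial interval.

With $\kappa_j=\lambda(t_j)-\lambda(t_j-)$, define

$$V_\theta(t)=\sum_{t_j<t}\kappa_je^{\beta Z_j},\qquad \rho_{j,\theta}=R(t_j)\sum_{l<j}\kappa_l(e^{\beta Z_j}-e^{\beta Z_l}).$$

For $k=(g,a)$ in the Hilbert space $\mathbb H=L^2[0,\tau]\times\mathbb R^K$, put

$$U_\theta(k)=\int_0^\tau g(t)\{dN(t)-R(t)V_\theta(t)\,dt\}+\sum_{j=1}^Ka_j\rho_{j,\theta}.$$

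Let $\mathbb H_\sigma$ consist of those $k$ with $g=0$ on $(\sigma,\tau)$ and $a_j=0$ for $t_j>\sigma$. Applying (2.1) between the visits and at the visits gives

$$P_{\beta,\lambda,Q}U_\theta(k)=0\quad\text{for all }k\in\mathbb H_{\sigma(\lambda)}\text{ and all stationary }Q.\tag{2.2}$$

Note that $N-\int RV_\theta$ is in general not a martingale, so $g$ must be deterministic.

We also need a reference law. Let $P^\circ$ be the law of $\mathbf Y$ when $C\equiv\tau$, the $Z_j$ are independent with law $\nu$, and $T$ is independent of them with hazard $\lambda_0(t)\int e^{\beta_0z}\,d\nu(z)$. Let $\mathcal Q$ be the convex set of laws satisfying C3 under which $(Z_0,\ldots,Z_K)$ has a bounded density with respect to $\nu^{K+1}$.

Suppose C4 holds and $C\equiv\tau$. Then the density of $X$ given the path, relative to Lebesgue measure plus a unit mass at $\tau$, is bounded above and away from zero. Consequently, $dP_{\beta_0,\lambda_0,Q}/dP^\circ$ is bounded for $Q\in\mathcal Q$. Under C6, $dP_0/dP^\circ$ exists and is bounded away from zero.

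**3. Minimum distance and one-step estimation.** Regard

$$\phi_\theta(t)=N(t)-\int_0^tR(u)V_\theta(u)\,du$$

as an element of $L^2[0,\tau]$. These functions already identify the parameter.

PROPOSITION 2. *Under* C4, C5 *and* C7, *the map $\theta\mapsto P_0\phi_\theta$ vanishes only at $\theta_0$, and its derivative at $\theta_0$ is injective.*

Let $\mathbb P_n$ be the empirical measure, and let $\tilde\theta_n$ minimize $\|\mathbb P_n\phi_\theta\|$ over $\Theta$. For fixed $\beta$ this is a least squares problem in the $\kappa_j$. No smoothing is involved.

To weight the equations optimally, define an operator $\Sigma$ on $\mathbb H$ and elements $D_1,\ldots,D_{K+2}$ of $\mathbb H$ by

$$\langle k,\Sigma k'\rangle=P_0[U_{\theta_0}(k)U_{\theta_0}(k')],\qquad \langle D_i,k\rangle=-P_0\frac{\partial U_\theta(k)}{\partial\theta_i}\Big|_{\theta=\theta_0}.$$

PROPOSITION 3. *Under* C4–C7, *there are $c_1,c_2>0$ with $c_1\|k\|^2\le\langle k,\Sigma k\rangle\le c_2\|k\|^2$. The matrix $I=(\langle D_i,\Sigma^{-1}D_j\rangle)_{i,j}$ is positive definite.*

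We approximate the weights $k^*=\Sigma^{-1}D$ with a growing number of moments, in the manner of Chamberlain [5]. Let $\mathbb H^{(m)}$ be the subspace in which $g$ is constant on each of $m$ equal subintervals. Let $u_\theta\in\mathbb R^{m+K}$ list the values of $U_\theta$ on an orthonormal basis of $\mathbb H^{(m)}$. Evaluating at $\theta=\tilde\theta_n$, set

$$\hat\Sigma=\mathbb P_nu_\theta u_\theta^T,\qquad \hat D=-\mathbb P_n\frac{\partial u_\theta}{\partial\theta^T},\qquad \hat I=\hat D^T\hat\Sigma^{-1}\hat D.$$

The one-step estimator is

$$\hat\theta_n=\tilde\theta_n+\hat I^{-1}\hat D^T\hat\Sigma^{-1}\mathbb P_nu_{\tilde\theta_n},$$

with generalized inverses if a matrix is singular.

**4. Large sample properties.**

4.1. *Consistency and asymptotic normality.*

THEOREM 1. *Assume* C4, C5 *and* C7.

(i) *There are $\varepsilon>0$ and $c<\infty$ such that $E\|\tilde\theta_n-\theta\|^2\le c/n$ under every $P_{\theta,Q}$ with $\|\theta-\theta_0\|+\|P_{\theta,Q}-P_0\|\le\varepsilon$. Under $P_0$, $\sqrt n(\tilde\theta_n-\theta_0)$ has a centered normal limit.*

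(ii) *If* C6 *also holds, $m\to\infty$ and $m^3/n\to0$, then under $P_0$ we have $\hat I\to I$ in probability and*

$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\sqrt n\,\mathbb P_nU_{\theta_0}(k^*)+o_P(1)\Longrightarrow\mathcal N(0,I^{-1}).$$

PROOF. (i) By Proposition 2 and compactness, there is $c_3>0$ such that

$$\|P_0(\phi_{\theta'}-\phi_\theta)\|\ge2c_3\|\theta'-\theta\|$$

for all $\theta'\in\Theta$ and all $\theta$ near $\theta_0$. Let $P=P_{\theta,Q}$. The map $\theta'\mapsto(P-P_0)\phi_{\theta'}$ has Lipschitz constant $O(\|P-P_0\|)$, and $P\phi_\theta=0$. For small $\varepsilon$ it follows that

$$c_3\|\tilde\theta_n-\theta\|\le\|P\phi_{\tilde\theta_n}\|\le2\sup_{\theta'\in\Theta}\|(\mathbb P_n-P)\phi_{\theta'}\|.$$

Now $\phi_{\theta'}$ is affine in the $\kappa_j$, with coefficients that are bounded together with their derivatives in $\beta$. If $\Gamma_n(\beta)$ is the centered empirical mean of a coefficient, then

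$$\sup_\beta\|\Gamma_n(\beta)\|\le\|\Gamma_n(\beta_0)\|+\int\|\Gamma_n'(\beta)\|\,d\beta.$$

The right side has second moment $O(1/n)$ uniformly in $P$, which proves the risk bound.

Under $P_0$, the minimizer is interior with probability tending to one. Let $\dot\Phi$ be the derivative in Proposition 2 and $\dot\Phi^*$ its adjoint. Expanding the first-order condition gives

$$\tilde\theta_n-\theta_0=-(\dot\Phi^*\dot\Phi)^{-1}\dot\Phi^*\mathbb P_n\phi_{\theta_0}+O_P(1/n),$$

and the central limit theorem applies.

(ii) We have $\|u_\theta\|=O(\sqrt m)$. By Bessel's inequality, the first two derivatives of $u_\theta$ are bounded uniformly in $m$. Let $\Sigma_m,D_m,I_m$ be the population versions of $\hat\Sigma,\hat D,\hat I$ at $\theta_0$. Second moment bounds and part (i) give

$$\|\hat\Sigma-\Sigma_m\|=O_P(m/\sqrt n),\quad \|\hat D-D_m\|=O_P(1/\sqrt n),\quad \|\mathbb P_nu_{\theta_0}\|=O_P(\sqrt{m/n}).$$

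The eigenvalues of $\Sigma_m$ lie in $[c_1,c_2]$. The vector $k_m$ with coordinates $\Sigma_m^{-1}D_m$ is the projection of $k^*$ on $\mathbb H^{(m)}$ for the inner product $\langle\cdot,\Sigma\,\cdot\rangle$. Hence $k_m\to k^*$, $I_m\to I$ and $\hat I\to I$. Finally,

$$\mathbb P_nu_{\tilde\theta_n}=\mathbb P_nu_{\theta_0}-\hat D(\tilde\theta_n-\theta_0)+O_P(1/n),$$

so that $\hat\theta_n-\theta_0=I_m^{-1}\mathbb P_nU_{\theta_0}(k_m)+O_P(m^{3/2}/n)$. The variable $\sqrt n\,\mathbb P_nU_{\theta_0}(k_m-k^*)$ is centered with variance tending to zero, and the result follows. □

4.2. *The unbiased estimating functions.* We now prove the converse of (2.2). Condition C7 is not assumed.

THEOREM 2. *Assume* C4, C5 *and $C\equiv\tau$, and let $\sigma=\sigma(\lambda_0)$. A function $\psi\in L^2(P^\circ)$ satisfies*

$$P_{\beta_0,\lambda_0,Q}\psi=0\quad\text{for all }Q\in\mathcal Q\tag{4.1}$$

*if and only if $\psi=U_{\theta_0}(k)$, $P^\circ$-a.e., for some $k\in\mathbb H_\sigma$. Here $\theta_0$ consists of $\beta_0$ and the jumps of $\lambda_0$ at the visits. In particular, if $\sigma=0$, then* (4.1) *forces $\psi=0$.*

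PROOF. Sufficiency is (2.2). Let $\psi$ satisfy (4.1). We proceed through three lemmas.

Absorb the constant $\int e^{\beta_0z}d\nu$ into the baseline hazard and its jumps $\kappa_j$. The hazard is then $\lambda(t)\{1+v(Z(t))\}$, where $v$ is bounded, $\nu$-centered and, by C5, nonzero. Put $S(t)=\exp(-\int_0^t\lambda)$. In this proof, brackets denote the inner product in $L^2$ of $\nu$ or of a power of $\nu$.

A *perturbation* is a finite sum $h(t)=\sum_if_i(t)\varphi_i$, where the $f_i$ are continuous with compact support in $\mathbb R$ and the $\varphi_i$ are bounded $\nu$-centered functions on $[0,1]$. If $|h|\le1/2$, define a law $P^h$ for $\mathbf Y$ as follows. The $Z_j$ are independent with laws $\{1+h(t_j)\}\nu$, and $T$ is independent of them with hazard $\lambda(1+\omega)$, where $\omega(t)=\langle h(t),v\rangle$. The choice $h=0$ gives $P^\circ$.

LEMMA 1. *We have $P^\circ\psi=0$, and $\int_{\mathbb R}P^{h(s+\cdot)}\psi\,ds=0$ for every perturbation with $|h|\le1/2$.*

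PROOF. Let $\tilde h$ be the periodic repetition of $h$, with a period $\ell$ so large that an interval of length $\tau$ meets at most one copy of the support. Cut $\mathbb R$ into cells $[i\ell/q,(i+1)\ell/q)$. Let $Z^*$ be constant on each cell, with independent values of laws $\{1+\tilde h(i\ell/q)\}\nu$. Put $Z(t)=Z^*(t+\zeta)$, where $\zeta$ is independent and uniform on $[0,\ell]$. This process is stationary, and its law is in $\mathcal Q$ for large $q$.

Condition on $\zeta=s$ and on the values at the visits, and fix a time $t$ that is not a visit. As $q\to\infty$, $\int_0^t\lambda\,v(Z)$ converges in mean square to $\int_0^t\lambda(u)\langle\tilde h(s+u),v\rangle\,du$. The conditional mean of $v(Z(t))$ converges to $\langle\tilde h(s+t),v\rangle$. Thus the density of $\mathbf Y$ given $\zeta=s$, relative to $P^\circ$, converges boundedly a.e. to that of $P^{\tilde h(s+\cdot)}$.

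By (4.1), $\int_0^\ell P^{\tilde h(s+\cdot)}\psi\,ds=0$. Taking $h=0$ gives the first assertion, and the second follows. □

We next decompose $\psi$ into its innovations under $P^\circ$. Let $\psi(t)$ be its value when failure occurs at $t$, a function of the earlier measurements. For $t<\tau$, put

$$\Psi(t)=E^\circ[\psi R(t)\mid Z_l:t_l\le t],\qquad \Psi(0-)=0,$$

$$b_j=\Psi(t_j)-\Psi(t_j-),\qquad \pi(t)=S(t)\psi(t)-\Psi(t).$$

These functions are square integrable, and $b_j$ is centered in its last argument $Z_j$. Between visits,

$$\Psi'=-\lambda S\psi=-\lambda(\pi+\Psi).$$

Also, $\Psi(\tau-)/S(\tau)$ is the value of $\psi$ on $\{X=\tau\}$. Hence $\psi=0$ if $\pi$ and all the $b_j$ vanish.

For a perturbation $\eta$, let $E_t^\eta$ denote integration of each $Z_l$ with $t_l<t$ against the signed measure $\{1+\eta(t-t_l)\}\nu$. Define

$$\xi(t)=\int_0^t\lambda(u)\langle\eta(t-u),v\rangle\,du,$$

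$$B(\eta)=\sum_{j=0}^Ke^{-\xi(t_j)}E_{t_j}^\eta b_j+v\int_0^\tau\lambda(t)e^{-\xi(t)}E_t^\eta\pi(t)\,dt.$$

Each $E^\eta_{t_j}b_j$ is a function of one remaining variable, so $B(\eta)$ is a centered element of $L^2(\nu)$. It depends only on $\eta(x)$ for $0<x\le\tau$. The definition makes sense for bounded measurable $f_i$, and $B$ is continuous under their bounded pointwise convergence.

LEMMA 2. *$B(\eta)=0$ for every perturbation $\eta$. Moreover, $b_j=\alpha_jv(Z_j)$ for some constants $\alpha_j$.*

PROOF. Let $|h|\le1/2$ and $w(t)=\exp(-\int_0^t\lambda\omega)$. Let $E^h$ integrate the $Z_j$ as under $P^h$. Then

$$P^h\psi=\int_0^\tau\lambda(1+\omega)Sw\,E^h\psi(t)\,dt+w(\tau)E^h\Psi(\tau-).$$

Apply the product rule to $wE^h\Psi$ in the last term. This gives

$$P^h\psi=\sum_jw(t_j)E^hb_j+\int_0^\tau\lambda\omega w\,E^h\pi(t)\,dt.$$

Replace $h$ by $h(s+\cdot)$ and integrate over $s$. Substitute $r=s+t_j$ in the $j$th term and $r=s+t$ in the integral. Since $b_j$ is centered in $Z_j$, Lemma 1 becomes

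$$\int_{\mathbb R}\langle h(r),B(h(r-\cdot))\rangle\,dr=0.\tag{4.2}$$

The left side is an entire function of a scalar multiplying $h$, so the bound on $|h|$ can be dropped. By bounded convergence, the $f_i$ may also have finitely many jumps.

Apply (4.2) to $h\mathbb 1_{(-\infty,0)}$ and to $h_\delta=h\mathbb 1_{(-\infty,0)}+\varphi\mathbb 1_{[0,\delta)}$, where $\varphi$ is bounded and centered. The two integrands agree for $r<0$, because $B$ looks only at the past. Hence

$$\int_0^\delta\langle\varphi,B(h_\delta(r-\cdot))\rangle\,dr=0.$$

Divide by $\delta$ and let $\delta\to0$. As $\varphi$ is arbitrary, $B(\eta)=0$ for $\eta(x)=h(-x)$.

By bounded convergence, $B(\eta)=0$ persists if $\eta$ is altered at the finitely many points $t_j-t_l$. Such an alteration changes neither $\xi$ nor the integral in $B$. Comparing arbitrary values at these points with the value zero, we obtain

$$\sum_je^{-\xi(t_j)}(E^\eta_{t_j}b_j-E^0_{t_j}b_j)=0.$$

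Keep these point values fixed. Adding to $\eta$ a multiple of $v$ times a nonnegative bump inside $(t_{j-1},t_j)$ moves $\xi(t_j)$ freely and leaves the earlier $\xi(t_l)$ unchanged. So the vectors $(e^{-\xi(t_j)})_{0\le j\le K}$ span $\mathbb R^{K+1}$, and $E^\eta_{t_j}b_j=E^0_{t_j}b_j$ for each $j$.

The products $\prod_{l<j}\{1+\varphi_l(z_l)\}$ are total in $L^2(\nu^j)$, so $b_j$ depends on $Z_j$ only. Now $B(\eta)=0$ shows that $\sum_je^{-\xi(t_j)}b_j$ is a multiple of $v$. The same spanning property gives $b_j=\alpha_jv$. □

Let $\pi(t)=\sum_J\pi_J(t)$ be the Hoeffding decomposition over the subsets $J$ of $\{l:t_l<t\}$. Thus $\pi_J$ depends on $(Z_l)_{l\in J}$ and is centered in each of these variables. Put

$$\gamma_0=\lambda\pi_\varnothing,\qquad H_0(t)=\sum_{t_j>t}\alpha_j+\int_t^\tau\gamma_0(u)\,du.$$

LEMMA 3. *We have $\sum_j\alpha_j+\int_0^\tau\gamma_0=0$ and $H_0=0$ on $[\sigma,\tau)$. For almost every $t$,*

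$$\lambda(t)\pi(t)=\gamma_0(t)+H_0(t)\sum_{t_l<t}\kappa_lv(Z_l).$$

PROOF. The first assertion is $B(0)=0$. For $p\ge1$, define

$$\gamma_p(t)=\lambda(t)\sum_{|J|=p}\Big\langle\pi_J(t),\bigotimes_{l\in J}\eta(t-t_l)\Big\rangle,\qquad H_p(t)=\int_t^\tau(\gamma_p-H_{p-1}\xi'),$$

where we use the version $\xi'(t)=\int_{[0,t]}\langle\eta(t-u),v\rangle\,d\lambda(u)$ of the derivative of $\xi$.

Let $q\ge1$ be such that $\pi_J=0$ for $|J|>q$. Initially we may take $q=K+1$. Lemma 2, applied to $\varepsilon\eta$, gives for all real $\varepsilon$

$$\sum_j\alpha_je^{-\varepsilon\xi(t_j)}+\sum_{p=0}^q\varepsilon^p\int_0^\tau\gamma_pe^{-\varepsilon\xi}\,dt=0.$$

After $q$ integrations by parts, the left side is a polynomial in $\varepsilon$ of degree less than $q$, plus

$$\varepsilon^q\int_0^\tau(\gamma_q-H_{q-1}\xi')e^{-\varepsilon\xi}\,dt.$$

Comparing Taylor coefficients shows that $\gamma_q-H_{q-1}\xi'$ is orthogonal to every power of $\xi$. If $\xi$ is strictly increasing, the Stone–Weierstrass theorem gives

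$$\gamma_q(t)=H_{q-1}(t)\xi'(t)\quad\text{for a.e. }t.\tag{4.3}$$

To remove the monotonicity requirement, take $\eta_*(x)=e^{Ax}v$ on $[0,\tau]$. For this perturbation,

$$\xi'(t)\ge\|v\|^2e^{At}\Big\{\lambda(0)-\int_{(0,\tau)}e^{-Au}\,|d\lambda|(u)\Big\},$$

which is bounded away from zero for large $A$. So, for any $\eta$, (4.3) holds for $\eta_*+y\eta$ whenever $|y|$ is small. Both sides of (4.3) are homogeneous polynomials of degree $q$ in the perturbation. The coefficient of $y^q$ therefore gives (4.3) for $\eta$ itself. For fixed $\varphi_i$, the exceptional null set can be chosen independently of the $f_i$, since $C[0,\tau]$ is separable.

Suppose $q\ge2$. Fix $J$ with $|J|=q$, and let $\eta=\sum_{l\in J}f_l\varphi_l$. For a nonexceptional $t>\max_{l\in J}t_l$, let each $f_l$ decrease to the indicator of the point $t-t_l$. Then $\xi'$ stays bounded, and $\xi',\gamma_1,\ldots,\gamma_q$ tend to zero in $L^1$. Hence $H_{q-1}\to0$ uniformly, and (4.3) yields

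$$\Big\langle\pi_J(t),\bigotimes_{l\in J}\varphi_l\Big\rangle=0.$$

Letting the $\varphi_l$ range over a countable dense set gives $\pi_J=0$. We may thus lower $q$ step by step to $1$.

For $q=1$ and $\eta=f\varphi$, with $f$ arbitrary, (4.3) is an equality of measures on $[0,t]$:

$$\lambda(t)\sum_{t_l<t}\langle\pi_{\{l\}}(t),\varphi\rangle\,\delta_{t_l}=H_0(t)\langle v,\varphi\rangle\,d\lambda.$$

Its atoms give $\lambda\pi_{\{l\}}=\kappa_lH_0v$ for $t>t_l$. If $t>\sigma$, the restriction of $d\lambda$ to $[0,t]$ is not carried by the visits, and $\varphi=v$ gives $H_0(t)=0$. Right-continuity extends this to all of $[\sigma,\tau)$. □

We can now finish the proof of the theorem. By Lemma 3, $\gamma_0=0$ a.e. after $\sigma$, $\alpha_j=0$ for $t_j>\sigma$, and $\alpha_0$ is determined by $\gamma_0$ and the other $\alpha_j$. By Lemmas 2 and 3, the linear map

$$\psi\longmapsto\big(\gamma_0|_{[0,\sigma]},\ (\alpha_j:0<t_j\le\sigma)\big)$$

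is therefore injective on the solutions of (4.1). It remains to see that it is already surjective on the functions $U_{\theta_0}(k)$, $k\in\mathbb H_\sigma$.

The function $\gamma_0$ depends only on $E^\circ[\psi\mid X]$. For $\psi=U_{\theta_0}(g,0)$ this conditional mean is $\int g\,(dN-R\lambda\,dt)$. So $\gamma_0=\lambda Sg$, which ranges over $L^2[0,\sigma]$. For $\psi=\rho_{j,\theta_0}$ we have $\gamma_0=0$, $\alpha_j=S(t_j)\lambda(t_j-)>0$ and $\alpha_l=0$ for $l>j$. Surjectivity follows from this triangular form. □

4.3. *Efficiency and a criterion for root-$n$ estimation.*

THEOREM 3. *Assume* C4–C6.

(i) *Under* C7 *and $C\equiv\tau$, the efficient score for $\theta$, with $Q$ an unspecified stationary law, is $U_{\theta_0}(k^*)$, and the efficient information is $I$. The estimator of Theorem* 1(ii) *is asymptotically efficient.*

(ii) *If $\sigma(\lambda_0)=0$, then for all estimators $\beta_n$ and all $M,\varepsilon>0$,*

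$$\liminf_{n\to\infty}\ \sup P^n_{\beta,\lambda_0,Q}\big(\sqrt n\,|\beta_n-\beta|\ge M\big)\ge\tfrac12,$$

*where the supremum is over $(\beta,Q)$ with $|\beta-\beta_0|+\|P_{\beta,\lambda_0,Q}-P_0\|\le\varepsilon$.*

PROOF. Independent censoring can be added to uncensored data by randomization. So we may take $C\equiv\tau$ in both parts. In (ii), let $\theta$ stand for $\beta$ alone.

For $Q\in\mathcal Q$, $y\ge0$, a direction $b$ and small $x\ge0$, let $P^{(x)}$ be the law with parameter $\theta_0+xb$ and covariate law $(1-xy)Q_0+xyQ$. This mixture is stationary. Given the path, the likelihood ratio for $\theta$ has uniformly bounded first and second derivatives. The ratio $dP_{\theta_0,Q}/dP_0$ is bounded by the last paragraph of Section 2. Hence, uniformly in $\mathbf Y$,

$$\frac{dP^{(x)}}{dP_0}=1+x(b^T\dot\ell+s)+O(x^2),\qquad s=y\Big(\frac{dP_{\theta_0,Q}}{dP_0}-1\Big),\tag{4.4}$$

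where $\dot\ell$ is the bounded score for $\theta$. The functions $s$ form a convex cone $\mathcal T$.

A centered $\psi\in L^2(P_0)$ belongs to $L^2(P^\circ)$ by C6, and it is orthogonal to $\mathcal T$ exactly when (4.1) holds. As $P_0$ and $P^\circ$ are equivalent, Theorem 2 identifies the orthogonal complement of $\mathcal T$ among centered functions as

$$\{U_{\theta_0}(k):k\in\mathbb H_{\sigma(\lambda_0)}\}.$$

(i) Differentiating $P_{\theta,Q_0}U_\theta(k)=0$ gives

$$P_0[U_{\theta_0}(k)\dot\ell]=\langle D,k\rangle=P_0[U_{\theta_0}(k)U_{\theta_0}(k^*)].$$

So $U_{\theta_0}(k^*)$ is the projection of $\dot\ell$ on this complement, and its covariance is $I$. Further submodels for $Q$ cannot shrink the complement. Indeed, $U_{\theta_0}(k)$ is centered with uniformly bounded variance under all stationary laws, and is therefore orthogonal to their scores.

For a tangent set that is a convex cone, the limit law of any regular estimator is a convolution with $\mathcal N(0,I^{-1})$ ([14], Theorem 25.20 and Lemma 25.25). An estimator with the expansion in Theorem 1(ii) is regular and attains this bound ([14], Lemma 25.23).

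(ii) Now $\mathcal T-\mathcal T$ is dense among centered functions. Given $\delta>0$, choose $s_1,s_2\in\mathcal T$ with $\|2M\dot\ell+s_1-s_2\|\le\delta$. Consider the two laws (4.4) with $x=n^{-1/2}$ and scores $2M\dot\ell+s_1$ and $s_2$.

Both laws tend to $P_0$, and their values of $\beta$ differ by $2M/\sqrt n$. Their chi-square divergence is at most $(\delta^2+o(1))/n$. So their $n$-fold products assign to any event probabilities that differ by at most $(e^{\delta^2}-1)^{1/2}+o(1)$. The two events $\{\sqrt n|\beta_n-\beta|<M\}$ are disjoint, and letting $\delta\to0$ proves the claim. □

COROLLARY 1. *Assume* C4–C6, *and let $\lambda_0$ be known. There is an estimator for which $\sqrt n(\beta_n-\beta)$ is tight uniformly over some neighborhood of the form in Theorem* 3(ii) *if and only if $\lambda_0$ is constant on an initial interval.*

PROOF. Necessity is Theorem 3(ii). For sufficiency, censor at $\min(\sigma(\lambda_0),t_1)$ and apply Theorem 1(i). □

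Thus an unknown constant baseline hazard permits the parametric rate, while a completely known nonconstant Gompertz hazard does not.

4.4. *Unspecified baseline hazard.* We return to two features of [8]: the baseline hazard is unspecified, and the paths have uniformly bounded variation. Conditions C4–C7 are dropped. Let $\mathcal M_L$ be the set of $(\beta,\lambda,Q)$ such that

- $|\beta|\le L$ and $\operatorname{var}Z_0\ge1/L$;
- $0\le\lambda\le L$, and $\lambda\ge1/L$ on $[0,1/L]$;
- the paths of $Z$ have total variation at most $L$ on $[0,\tau]$.

THEOREM 4. *For every visit schedule and all sufficiently large $L$,*

$$\inf_{\beta_n}\ \sup_{\mathcal M_L}E|\beta_n-\beta|\asymp n^{-1/3}.$$

*If $K=0$, this remains true when $\lambda$ is restricted to any $C^2$ neighborhood of the constant* 1.

PROOF. *Upper bound.* We use early failures, in the spirit of [3, 4]. The bound on the variation gives $\int_0^{\tau-t}|Z(u+t)-Z(u)|\,du\le Lt$. By stationarity, $E|Z(t)-Z_0|\le Lt/(\tau-t)$. Put $\bar z(\beta)=E[Z_0e^{\beta Z_0}]/E[e^{\beta Z_0}]$. Uniformly over $\mathcal M_L$, as $\delta\to0$,

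$$P(N(\delta)=1)\asymp\delta,\qquad E[Z_0\mid N(\delta)=1]=\bar z(\beta)+O(\delta).$$

Let $\bar Z$ be the average of $Z_0$ over the subjects with $N(\delta)=1$, or zero if there are none. Let $\beta_n\in[-L,L]$ minimize the distance from $\bar Z$ to the empirical version of $\bar z$. That version has expected uniform error $O(n^{-1/2})$, and $\bar z'\ge e^{-L}/L$ on $[-L,L]$. Hence $E|\beta_n-\beta|=O(\delta+(n\delta)^{-1/2})$. Take $\delta=n^{-1/3}$.

*Lower bound.* We may take $C\equiv\tau$. If $K=0$, put $s=\tau$. Otherwise let $10s$ be the smallest gap between visits, and let all baseline hazards vanish after $s$.

From a unit Poisson process on $\mathbb R$, retain the points with no other point within distance $3s$. They have intensity $\mu=e^{-6s}$. At each retained point $u$, start an excursion $[u,u+\ell)$, with independent identically distributed lengths $\ell\in[0,2s]$. Let $Z$ be the indicator of the union of the excursions.

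This process is stationary and has uniformly bounded variation on $[0,\tau]$. At most one excursion meets $[0,s]$. Since $Z(t)$ depends only on the marked Poisson points in $[t-5s,t+3s]$, the variables $Z_1,\ldots,Z_K$ are independent of each other and of $(Z_0,T)$. We keep $p=P(Z_0=1)$ fixed, so it suffices to compare the laws of $(Z_0,\min(T,s))$.

For $t\le s$, put $r(t)=P(Z_0=Z(t)=1)=\mu E(\ell-t)_+$. Every convex function $r$ on $[0,s]$ with

$$-r'(0+)\le\mu,\qquad 0<r(s)\le-s\,r'(s-)\tag{4.5}$$

arises in this way. Indeed, extend $r$ linearly until it vanishes, and set $P(\ell>t)=-r'(t+)/\mu$. The function $r_*(t)=\mu(2s-t)^2/(8s)$ has $r_*''>0$ and satisfies (4.5) strictly. Fix $p=r_*(0)$, $p_1=p$ and $p_0=1-p$.

Let $\vartheta=e^\beta-1$, $\Lambda(t)=\int_0^t\lambda$, and

$$q_z(t)=E\Big[\mathbb 1_{\{Z_0=z\}}Z(t)\exp\Big(-\vartheta\int_0^t\lambda Z\Big)\Big],\qquad z=0,1.$$

Conditioning on the start $u$ of the excursion gives $q_0(t)=-\int_0^tr'(t-u)e^{-\vartheta[\Lambda(t)-\Lambda(u)]}du$. When $r(0)=p$, an integration by parts yields

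$$\begin{aligned}q_1(t)&=r(t)e^{-\vartheta\Lambda(t)},\\ q_0(t)&=p-q_1(t)-\vartheta\int_0^tr(t-u)\lambda(u)e^{-\vartheta[\Lambda(t)-\Lambda(u)]}\,du.\end{aligned}\tag{4.6}$$

The subdensity of $T$ on $\{Z_0=z\}$ is

$$f_z(t)=\lambda(t)e^{-\Lambda(t)}\Big\{p_z+\vartheta q_z(t)-\vartheta\int_0^t\lambda q_z\Big\}.\tag{4.7}$$

Use (4.6) and (4.7) to define $F(\vartheta,\lambda,r)=(f_0,f_1)$, whether or not $r(0)=p$. This is a smooth map from $\mathbb R\times C^2[0,s]^2$ to $C^2[0,s]^2$. Its derivative in $(\lambda,r)$ at $(1,1,r_*)$ is multiplication by

$$\begin{pmatrix}f_0(t)&-e^{-2t}\\ f_1(t)&e^{-2t}\end{pmatrix}$$

plus a Volterra operator with smooth kernel. The matrix has positive determinant, and the Volterra operator is compact on $C^2$. The derivative is injective by Gronwall's inequality, hence invertible by the Fredholm alternative.

The implicit function theorem gives $(\lambda_\vartheta,r_\vartheta)$, tending to $(1,r_*)$ in $C^2$ as $\vartheta\to1$, with

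$$F(\vartheta,\lambda_\vartheta,r_\vartheta)=F(1,1,r_*).$$

At $t=0$, the ratio $f_1/(f_0+f_1)$ equals $\{p+\vartheta r(0)\}/(1+\vartheta p)$. It follows that

$$\delta:=p-r_\vartheta(0)=\frac{p(1-p)(\vartheta-1)}{\vartheta(1+p)}.$$

For $\vartheta>1$, we make up this deficit with short excursions, setting

$$\tilde r(t)=r_\vartheta(t)+(\delta-\mu t/4)_+.$$

For $\vartheta$ close to 1, $\tilde r$ is convex, satisfies (4.5), and has $\tilde r(0)=p$. So $F(\vartheta,\lambda_\vartheta,\tilde r)$ gives the true subdensities of a member of $\mathcal M_L$, provided $L$ is large.

By (4.6) and (4.7), these differ from $F(1,1,r_*)$ by at most a constant times $(\delta-\mu t/4)_++\delta^2$. The masses $P(Z_0=z,T>s)$ differ by $O(\delta^2)$. All these densities and masses are bounded away from zero, so the chi-square divergence between the two laws is $O(\delta^3)$.

Take $\vartheta-1$ to be a small multiple of $n^{-1/3}$. The two values of $\beta$ then differ by order $n^{-1/3}$, and the two-point argument of Theorem 3(ii) gives the lower bound. The last assertion holds because $\lambda_\vartheta\to1$ in $C^2$. □

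**5. Discussion.** The approach of [8] leaves the baseline hazard free and restricts the covariate law to a parametric family. We have shown that the roles can be exchanged when the covariate is stationary, and Corollary 1 says exactly which known baseline hazards allow it. The reason is visible in (2.1). Shifting the path changes the accumulated hazard only at the current time and where $\lambda$ changes, and the covariate must have been recorded at the latter times.

The root-$n$ estimator depends strongly on its assumptions. In the proof of Theorem 4 with $K=0$, a departure from a constant hazard of order $n^{-1/3}$ in $C^2$ hides a change in $\beta$ of the same order. The condition $\beta_0\ne0$ is also needed, since for $K=0$ and $\beta_0=0$ the equations determine only $\lambda E e^{\beta Z_0}$.

We have not determined the efficiency bound under random censoring, or the exact minimax rate for a known nonconstant baseline hazard. Proposition 1 holds with the same proof for vector covariates, but Proposition 2 uses the ordering of the real line.

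## APPENDIX

PROOF OF PROPOSITION 1. Put $W=e^{\beta Z}$ and, for $s\ge0$,

$$A(s)=\int_0^t\lambda(u)W(u+s)\,du=\int_{[0,t]}\Big\{\int_{u+s}^{t+s}W(y)\,dy\Big\}\,d\lambda(u).$$

The function $A$ is Lipschitz with a nonrandom constant. Its right derivative at zero is

$$\lambda(t)W(t)-\int_{[0,t]}W\,d\lambda.$$

By stationarity, $Ee^{-A(s)}$ does not depend on $s$. Dominated convergence gives $E[e^{-A(0)}A'(0+)]=0$. Since $E[R(t)\mid Z]=P(C>t)e^{-A(0)}$, this is (2.1). □

PROOF OF PROPOSITION 2. Let $\chi$ be a continuous function on $[0,1]$ such that $\chi(z)e^{-\beta_0z}$ is constant or strictly monotone. We claim that $\chi\equiv0$ if $E[R(t)\chi(Z_0)]=0$ for almost all $t<t_1$.

By C1 and continuity, $E[\chi(Z_0)\mathbb 1_{\{T>t\}}]$ vanishes on $[0,t_1)$. Its value and right derivative at zero give

$$\int\chi\,d\nu=0,\qquad\int\chi(z)e^{\beta_0z}\,d\nu(z)=0.$$

If $\chi\not\equiv0$, the first equation forces $\chi$ to have a unique zero $z^*$. Since $\beta_0\ne0$, the product $\chi(z)(e^{\beta_0z}-e^{\beta_0z^*})$ has a fixed strict sign for $z\ne z^*$. Its integral is zero, so $\nu$ is concentrated at $z^*$. This contradicts C5 and proves the claim.

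By (2.2), $P_0\phi_{\theta_0}=0$. If also $P_0\phi_\theta=0$, then $E[R(t)(V_\theta-V_{\theta_0})(t)]=0$ for almost all $t$. The claim, with $\chi(z)=\kappa_0e^{\beta z}-\lambda_0(0)e^{\beta_0z}$, identifies $\beta$ and $\kappa_0$. The later intervals identify $\kappa_1,\ldots,\kappa_K$ in turn, because $E[R(t)e^{\beta_0Z_j}]>0$.

For a direction $(\dot\beta,\dot\kappa_0,\ldots,\dot\kappa_K)$ in the kernel of the derivative, argue in the same way with $\chi(z)=\{\dot\kappa_0+\dot\beta\lambda_0(0)z\}e^{\beta_0z}$. □

PROOF OF PROPOSITION 3. The upper bound holds because $V_{\theta_0}$, the $\rho_{j,\theta_0}$ and the density of failures are bounded.

For the lower bound, restrict to $\{C=\tau\}$ and use C6. It then suffices to work in $L^2(P^\circ)$. Let $\lambda^\circ$ be the hazard of $T$ under $P^\circ$. We have

$$E^\circ[U_{\theta_0}(g,a)\mid X]=\int g\,(dN-R\lambda^\circ dt).$$

This martingale integral has second moment $\int g^2\lambda^\circ P^\circ(T>t)\,dt$. Hence $\|g\|$ is at most a constant times $\|U_{\theta_0}(g,a)\|$. By the triangle inequality, so is $\|\sum_ja_j\rho_{j,\theta_0}\|$. The $\rho_{j,\theta_0}$ are linearly independent under $P^\circ$, since the $j$th depends on $Z_j$ and the earlier ones do not. This bounds $\|a\|$ as well.

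Finally, the $L^2[0,\tau]$ components of the $D_i$ are $t\mapsto E[R(t)\,\partial V_\theta(t)/\partial\theta_i]$ at $\theta_0$. They are linearly independent by Proposition 2, so $I$ is positive definite. □
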